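\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\begin{document}

\title{The Trade-off between Memory and Parallel Running Time for Hashing Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A binary tree hashes $l$ blocks in logarithmic parallel time, but a device
that reads the message as a stream must keep a logarithmic number of
chaining values. A chain needs one chaining value and takes linear time.
We show that this conflict persists for every mode that makes a fixed
sequence of rounds of calls to a primitive, whatever it computes between
the calls. Suppose that a mode has $d$ rounds, that its calls can be
performed in one pass with $s$ blocks of $N$ bits of memory, and that it
resists collision attacks making $2^{\varepsilon N}$ queries with unlimited
computation. Provided that $l$ and the number of calls are below a small
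exponential in $N$, we prove $l\le\binom{s+d}{d}^{O(1)}$, with a constant
depending on $\varepsilon$. This is tight for all $s$ and $d$, up to that
constant. In particular, logarithmic time requires logarithmic memory.
For constant $s$, security close to the birthday bound, and implementations
that perform the calls on a fixed schedule and assume nothing about the
answers, we prove $d=\Omega(l^{1/s}/N)$. A tree achieves $O(l^{1/s})$, so in
this setting no mode is faster than the best tree by more than a factor $O(N)$.
\end{abstract}

\section{Introduction}

A hashing mode turns a primitive with short inputs, such as a compression
function, into a function on long messages. Everyone who computes or checks
a digest has to use the same mode. A machine with many processors wants the
calls to the primitive to fit in few rounds. A small device, which sees the
message once from left to right, wants to remember little of what it has read.

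The two classical modes each serve one of these users. For a message of $l$
blocks, the Merkle--Damg{\aa}rd chain \cite{Dam89} keeps one chaining value
and takes about $l$ rounds. The Merkle tree \cite{Mer80} takes about
$\log_2 l$ rounds and keeps as many chaining values. Atighehchi and Rolland
\cite{AR} determined the fastest trees whose leaves are all at the same
depth, and Atighehchi \cite{Ati} removed the constraint on the leaves.
Atighehchi and Bonnecaze \cite{AB} brought memory into the comparison. They
showed that trees of constant height $s$ reach time $O(l^{1/s})$. Finding no
tree mode suited to all devices, they proposed different modes for different
kinds of device.

These works compare trees with other trees, but a mode need not be a tree.
It may encode the message, add the outputs of many calls into an
accumulator, or feed a value forward, and such operations do help. They
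reduce the number of calls \cite{T5}. They also remove the logarithmic
bound on the time: Maurer and Tessaro \cite{MT} hash long messages in two
rounds, and Haitner \textit{et al.} \cite{HIOS} in one. The known bounds for
general modes \cite{RS,Stam,SSY} concern the number of calls. They do not
exclude a single mode that is as parallel as a tree and as economical in
memory as a chain.

This paper excludes such a mode. As in \cite{RS,Stam,SSY}, the computation
between the calls is arbitrary, and an attacker pays only for its queries.
Let $N$ be the block size, $d$ the number of rounds, and $sN$ the memory of a
one-pass algorithm that performs the calls of the mode. We assume that $l$
and the number of calls are at most $2^{\gamma N}$ for a small enough
constant $\gamma>0$. We obtain the following results.
\begin{itemize}
\item Collision resistance against $2^{\varepsilon N}$ queries, for a fixed
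$\varepsilon>0$, implies $l\le\binom{s+d}{d}^{O(1)}$. Thus time $O(\log l)$
requires $s=\Omega(\log l)$, and constant memory requires time $l^{\Omega(1)}$.
\item This bound is tight up to the constant in the exponent. It is met by
binary trees when $s\le d$. When $s>d$, it is met by trees whose nodes are
the one-round function of \cite{HIOS}, used with a non-explicit code.
\item For constant $s$ and security close to the birthday bound,
$d=\Omega(l^{1/(2s-1)})$. With one block of memory, the chain is therefore
optimal up to a constant factor.
\item If moreover the one-pass algorithm has a fixed schedule, in the sense
of Section~\ref{sec:memory}, then $d=\Omega(l^{1/s}/N)$. This matches the
exponent achieved by trees.
\end{itemize}
We know of no earlier lower bound relating these two resources for general
modes. Our attacks are efficient in queries only, and this restriction
matters. The functions of Bellare and Micciancio \cite{BM} use one round and
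one accumulator, and their security rests on computational assumptions.

The attacks descend from the multicollisions of Joux \cite{Joux}, which were
extended to wider classes of iterated and tree-based functions in
\cite{NS,HS}. They also use the idea, central in \cite{RS,Stam}, of evaluating
many messages with few queries. The new difficulty is that the memory has no
visible structure, and in particular no chaining values. We recover a
structure by comparing prefixes according to the calls that they cause later,
one round at a time, in the manner of the Myhill--Nerode equivalence
\cite{Ner}. The attacker keeps a product set of messages and crosses the
rounds in order. We show that a round is expensive to cross only when crossing
it greatly reduces the number of memory states that the set can reach. This
cannot happen often.

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:lower} gives the
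two attacks and Section~\ref{sec:upper} the matching modes.
Section~\ref{sec:tradeoff} derives the results listed above, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Modes and their running time}

Logarithms are in base $2$. A message $m=m_1\cdots m_l$ has $l$ blocks of $N$
bits. The length is fixed; a lower bound for a fixed length applies to each
length of a variable-length mode. The primitive is a function $f:X\to Y$
between finite sets. This covers a tuple of compression functions, as well as
a permutation or a block cipher together with its inverse.

A \emph{mode} with $r$ calls and $d\ge1$ rounds has a set of calls
$J=J_1\sqcup\dots\sqcup J_d$ of size $r$. The input and the answer of a call
$j\in J_t$ are
\[
x_j=\varphi_j\bigl(m,(y_i)_{i\in J_1\cup\dots\cup J_{t-1}}\bigr),
\qquad y_j=f(x_j),
\]
where $\varphi_j$ is an arbitrary public function. The digest $H^f(m)$ is an
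arbitrary public function of $m$ and all the answers. We treat it as the input
of one extra call, which forms round $d+1$ and is never answered. When $f$ is
fixed, we write $x_j(m)$ for the input of call $j$.

If a call costs one unit of time, then $d$ is the running time with unlimited
processors. For the trees of \cite{AR}, a node of arity $a$ is a chain of $a$
calls, and the sum of the level arities gives the number of rounds.

\subsection{Memory of a sequential implementation}\label{sec:memory}

Fix $f$. An \emph{implementation with memory $S\ge1$} starts from a fixed state
$\sigma_0$. Its step $c$ maps $(\sigma_{c-1},m_c)$ to a state
$\sigma_c\in\{0,1\}^S$ and to a set of pairs $(j,x)$, the calls \emph{performed}
in this step. For every message $m$, we require that
\begin{itemize}
\item each pair $(j,x)$ that is performed satisfies $x=x_j(m)$;
\item each $j\in J$ is performed at least once;
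\item the digest is given by a fixed function of $\sigma_l$.
\end{itemize}
The order of the calls may depend on the data and need not follow the rounds.
The steps may depend on $f$ in any way, and the memory used inside a step is
not counted. A mode \emph{has memory $S$} if it has such an implementation for
every $f$ under consideration.

An implementation has a \emph{fixed schedule} if it is a public algorithm,
the same for all $f$, with two further properties.
\begin{itemize}
\item Each call $j$ is made once, in a step that depends only on $j$, and the
algorithm has no other access to $f$.
\item It assumes nothing about the answers. If any vector $y\in Y^J$ is supplied
as the answers, it produces the inputs and the digest that the mode prescribes
for $(m,y)$.
\end{itemize}
The second property follows from the first when the calls are domain-separated
and the algorithm is correct for all $f$. Both hold when the mode is defined by
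a straight-line program that reads the blocks in order and is implemented by
that program.

\subsection{Security}

Let $f$ be drawn from some distribution. A mode is \emph{$\varepsilon$-secure}
if no algorithm making at most $2^{\varepsilon N}$ queries to $f$ finds a
collision of $H^f$ with probability at least $1/2$. Our attacks work for each
fixed $f$, so the distribution plays no role in the lower bounds. We use the
birthday bound in the following form.

\begin{lemma}\label{lem:birthday}
Let $h\ge1$, and let a set of at least $2^{2h+5}$ elements be divided into at most
$2^{2h}$ classes. With probability at least $0.7$, a list of $2^{h+2}$ independent
uniform samples contains two distinct elements of the same class.
\end{lemma}

\begin{proof}
Put $q=2^{h+2}$. By Maclaurin's inequality, the probability that all the samples
fall in different classes is largest for $2^{2h}$ equiprobable classes. It is thus at
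most $\exp(-q(q-1)/2^{2h+1})\le\exp(-7)$. Some element is drawn twice with
probability at most $\binom q2 2^{-2h-5}\le1/4$. \qed
\end{proof}

\subsection{Families of messages}

A \emph{family} is a product set of messages
\[
F=M_1\times\dots\times M_k\times\{w\},
\]
given with \emph{cuts} $0=c_0<c_1<\dots<c_k\le l$. The \emph{piece} $M_i$ is a nonempty set
of values for the blocks $c_{i-1}+1,\dots,c_i$, and $w$ is a fixed, possibly empty, tail.
A \emph{prefix} at cut $i$ is an element of $M_1\times\dots\times M_i$, and a
\emph{suffix} is an element of $M_{i+1}\times\dots\times M_k\times\{w\}$. We write
$m|_i$ for the prefix of $m\in F$ at cut $i$. A \emph{subfamily} is a family contained
in $F$ whose cuts are among those of $F$.

\section{Lower bounds on the running time}\label{sec:lower}

\subsection{Arbitrary implementations}

Fix $f$ and an implementation with memory $S$. The attacker of this subsection
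never runs the implementation, which appears only in the analysis.

A family is \emph{$t$-local} if, on this family, the input of each call of the
rounds $1,\dots,t$ depends on at most one piece. Every family is $0$-local, and
subfamilies inherit locality. If the pieces have at most $2^h$ elements, each of
these calls can be evaluated on the whole family with $2^h$ queries.

Let $F$ be $(t-1)$-local, and let $p$ be a prefix at some cut. For $j\in J_t$, consider
the function $u\mapsto x_j(pu)$ on the suffixes at this cut, and replace it by the
symbol $*$ if it is constant. The resulting tuple, indexed by $J_t$, is the
\emph{type} $\tau(p)$. An attacker who knows the answers of the first $t-1$ rounds
on $F$ can compute all the types without a query.

\begin{lemma}\label{lem:types}
Let $p$ and $p'$ be prefixes of $F$ at cut $i$.
\begin{enumerate}
\item[(a)] If they lead to the same state, then $\tau(p)=\tau(p')$.
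\item[(b)] If $\tau(p)=\tau(p')$, then $\tau(pv)=\tau(p'v)$ for all $v\in M_{i+1}$.
\item[(c)] Let $F'$ be a subfamily such that, at each of its cuts, all its prefixes
have the same type. Then $F'$ is $t$-local.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $pu$ and $p'u$, the implementation behaves identically after the cut. This
settles the case $t=d+1$. Otherwise let $j\in J_t$. If $j$ is performed during both
$p$ and $p'$, then both functions are constant. If it is not performed during $p$,
say, then for every $u$ it is performed after the cut on $pu$. It is then performed
with the same input on $p'u$, so the two functions are equal.

(b) The type of $pv$ is obtained from that of $p$ as follows. Each $*$ is kept. Each
function is restricted to the suffixes starting with $v$, and is replaced by $*$ if it
becomes constant.

(c) Let $j\in J_t$, and suppose that $x_j$ is not constant on $F$. Take the last cut of
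$F'$, possibly cut $0$, at which component $j$ of the common type is not $*$. All the
prefixes of $F'$ at this cut define the same function $u\mapsto x_j(pu)$. So on $F'$,
the input $x_j$ does not depend on the earlier pieces. If $F'$ has a next cut, the
component is $*$ there, so $x_j$ does not depend on the pieces after that cut. At most
one piece remains. \qed
\end{proof}

Fixing the types shrinks the pieces. When a piece becomes too small, the attacker
can give up its cut, or restore its size by merging several consecutive pieces. The
next theorem comes from balancing these two options.

\begin{theorem}\label{thm:general}
Let a mode have $r$ calls, $d$ rounds and memory $S$. Let $g$ and $h$ be integers
with $2^g\ge8l^3$ and $5g\le h\le N$, and put
\[
A=\left\lceil\frac{2S}{g}\right\rceil,\qquad
\kappa=\max\left(1,\left\lceil\frac{S-2h}{h-2g}\right\rceil\right),\qquad
n=\min(\kappa,d+1).
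\]
If
\begin{equation}\label{eq:length}
l\ \ge\ 3\binom{d+1}{n}\binom{A+2n}{2n},
\end{equation}
then there is an attack that, for every $f$, makes at most $5r2^h$ queries and finds a
collision with probability at least $1/2$.
\end{theorem}

\begin{proof}
Since $A,n\ge1$, condition (\ref{eq:length}) implies $l\ge d+1$.

\medskip\noindent\textit{The number of pieces needed.}
The attacker's choices will form a word $\alpha=a_1\cdots a_t$ of positive integers.
A letter at least $2$ is a \emph{merge}. A word is \emph{final} if it has length $d+1$
or contains $\kappa$ merges. It is \emph{admissible} if $\sum_i(a_i-1)\le A$ and no
proper prefix is final. For admissible words, define
\[
K(\alpha)=3\ \text{ if $\alpha$ is final},\qquad
K(\alpha)=\sum_{a:\ \alpha a\text{ admissible}}a\,K(\alpha a)\ \text{ otherwise}.
\]
Then $K(\varnothing)$ is three times the sum of $\prod_i a_i$ over the admissible final
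words. Pad these words with ones to length $d+1$. They remain distinct, and the merges
of each lie in some set of $n$ positions. For a given set of positions, the sum of the
products is at most the coefficient of $z^A$ in $(1-z)^{-2n-1}$, which is
$\binom{A+2n}{2n}$. Hence $K(\varnothing)\le l$.

\medskip\noindent\textit{The attack.}
We start with the empty word and with $l$ pieces, each consisting of $2^h$ values of
one block. We apply Algorithm~1 for $t=1,2,\dots$ until the word is final.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm 1 (crossing round $t$).}\\
INPUT: an admissible word $\alpha$ of length $t-1$ that is not final, and a
$(t-1)$-local family $F$ with $k\ge K(\alpha)$ pieces of sizes in $[2^g,2^h]$, on which
the answers of the first $t-1$ rounds are known.\\
OUTPUT: an admissible word $\alpha a$ and a subfamily with the same properties for $t$ rounds.
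\begin{enumerate}
\item Draw $m$ uniformly from $F$. For $1\le a\le i\le k$, let
\[
M_{i,a}=\{v\in M_{i-a+1}\times\dots\times M_i:\ \tau(m|_{i-a}\,v)=\tau(m|_i)\}.
\]
\item Give cut $i\ge1$ the \emph{width} $1$ if $|M_{i,1}|\ge2^g$. Otherwise its width is the
least $a\in[2,i]$ with $|M_{i,a}|\ge2^h$, or $i+1$ if there is none.
\item Find $a$ such that $\alpha a$ is admissible and at least $aK(\alpha a)$ cuts have
width $a$. Abort if there is none. Among these cuts, keep the $a$-th, the $2a$-th, and so on.
\item For each kept cut $i$, let the $a$ pieces before it range jointly over $M_{i,a}$.
If $a\ge2$, retain exactly $2^h$ elements of this set. Fix all other blocks as in $m$.
\item If $t\le d$, query all the inputs of round $t$ on the new family.
\end{enumerate}
\end{minipage}}
\medskip

The indices of the kept cuts are at least $a$ and differ by at least $a$. So none of
them has the default width $i+1$, and the groups in Step~4 are disjoint. By
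Lemma~\ref{lem:types}(b) and induction from left to right, every new prefix at a kept
cut $i$ has type $\tau(m|_i)$. The new family is therefore $t$-local by
Lemma~\ref{lem:types}(c). Over all the rounds, Step~5 makes at most $r2^h$ queries.

\medskip\noindent\textit{Counting states.}
Suppose that position $c$ is cut $i$ of the input family of round $t$. Let $\nu$ be the
number of states reached there by prefixes of $F$. Let $\nu'$ be the number reached
by the prefixes of type $\tau(m|_i)$. For $a\le i$, put
\[
\xi(t,c,a)=\frac{\nu'}{\nu}\cdot\frac{|M_{i-a+1}|\cdots|M_i|}{|M_{i,a}|}.
\]
Set $\xi(t,c,a)=1$ whenever this is undefined. Condition on the earlier rounds and on
$m|_{i-a}$. The second factor is then the inverse of the probability of the observed
type. The expectation of $\xi(t,c,a)$ is thus the sum of $\nu'/\nu$ over the possible
types. By Lemma~\ref{lem:types}(a), different types have disjoint sets of states, so this
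sum is at most $1$.

It follows that each product $\prod_{t=t_1}^{t_2}\xi(t,c,1)$ also has expectation at
most $1$. There are at most $l^3$ such products and at most $l^3$ variables
$\xi(t,c,a)$. By Markov's inequality, all of them are at most $2^g$ with probability at
least $3/4$. We assume this event from now on.

Consider a cut of width $a\ge2$ in round $t$. Let $\nu_0$ be the number of states
reached at its position just after the last merge, or at the start if there was no
merge. The piece ending there then had $2^h$ elements. In each round $t'$ since then, the
letter $1$ was chosen and the cut was kept. The ratio of the number of states to the size of
the piece was therefore multiplied by at most $\xi(t',c,1)$. This gives
\[
\frac{\nu}{|M_i|}\le2^{g-h}\nu_0
\qquad\text{and}\qquad
\frac{\nu'}{|M_{i,1}|}\le2^{g-h}\nu_0,
\]
where the second bound includes the factor of round $t$ in the product. Since
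$|M_{i,1}|<2^g$, we get
\begin{equation}\label{eq:drop1}
\nu'\le2^{-(h-2g)}\nu_0 .
\end{equation}
If $a\ge3$, we also have $|M_{i,a-1}|<2^h$. All pieces have at least $2^g$ elements, so
\[
\nu'\le\xi(t,c,a-1)\,\frac{\nu}{|M_i|}\,\frac{2^h}{2^{(a-2)g}}\le2^{-(a-4)g}\nu_0 .
\]
The last bound on $\nu'$ is trivial for $a=2$. Taking its geometric mean with
(\ref{eq:drop1}) and using $h-2g\ge3g$, we obtain
\begin{equation}\label{eq:drop2}
\nu'\le2^{-(a-1)g/2}\nu_0 .
\end{equation}
If the cut is kept, the new family reaches at most $\nu'$ states there.

\medskip\noindent\textit{The attack does not abort.}
Take any current cut, and let $a$ be its width. It was kept in all the earlier rounds, so its
successive widths form the word $\alpha a$. Its number of states started at no more than $2^S$
and is always at least $1$. Applying (\ref{eq:drop2}) to each merge of $\alpha a$ shows that the sum of
$a_i-1$ over this word is at most $2S/g$. So $\alpha a$ is admissible for every width $a$ that
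occurs. Since $k\ge K(\alpha)=\sum_a aK(\alpha a)$, Step~3 finds a suitable $a$.

\medskip\noindent\textit{The collision.}
The last family has at least three pieces, each with at least two elements. If the word
has length $d+1$, the digest is known on this family and depends on at most one piece.
Changing another piece gives a collision.

Otherwise the last letter is the $\kappa$-th merge, and there are $2^{3h}\ge2^{2h+5}$ prefixes at the third
cut. By (\ref{eq:drop1}), they reach at most $2^{S-\kappa(h-2g)}\le2^{2h}$ states. We
hash $2^{h+2}$ random prefixes with a common suffix, at a cost of $4r2^h$ queries. Equal
states give equal digests, so Lemma~\ref{lem:birthday} applies. The overall probability
of success is at least $0.75\cdot0.7>1/2$. \qed
\end{proof}

\subsection{Implementations with a fixed schedule}

In the previous attack, a merge disables about $h$ bits of memory. A tree spends $2h$ bits
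on a chaining value that resists $2^h$ queries. To close this gap, we use a birthday search
inside each piece. Colliding strings are not uniformly distributed, however, and the mode
may use its memory differently on them. We control this bias by the method of conditional
expectations.

Fix an implementation with a fixed schedule and memory $S$. A \emph{past} at position $c$
consists of values for the first $c$ blocks and arbitrary answers to the calls of the first
$c$ steps. A \emph{future} consists of values for the other blocks and answers. Let $\Sigma_c$
be the set of states produced by the pasts. For $0\le t\le d+1$ and
$\sigma,\sigma'\in\Sigma_c$, we write $\sigma\equiv_t\sigma'$ if, for every future, the two
states produce the same inputs for the remaining calls of the rounds $1,\dots,t$. The
digest always counts as a remaining call.

These equivalences do not depend on $f$, so the attacker knows their classes. The relation
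$\equiv_0$ has one class, and $\equiv_{t+1}$ refines $\equiv_t$. By the form of the functions
$\varphi_j$,
\begin{equation}\label{eq:shallow}
\begin{minipage}{0.85\linewidth}
the $\equiv_t$-class of the state produced by a past depends only on its blocks and on its
answers in the rounds before $t$.
\end{minipage}
\end{equation}
Now fix $f$, and write $p\equiv_t p'$ when the true states after the prefixes $p$ and $p'$
are equivalent. A family is \emph{$t$-stable} if, at each cut, all its prefixes are
$\equiv_t$-equivalent.

\begin{lemma}\label{lem:stable}
The following statements hold.
\begin{enumerate}
\item[(a)] If $p\equiv_t p'$, then the remaining calls of the rounds $1,\dots,t$ have the same
inputs on $pu$ and $p'u$, for every completion $u$. Moreover $pv\equiv_t p'v$ for every extension $v$.
\item[(b)] Let $F$ be $t$-stable, with $t\le d$. With $r\sum_i|M_i|$ queries, one can determine the
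$\equiv_{t+1}$-class of every prefix of $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Feed the true future of $pu$ to the states of both $p$ and $p'$. The two runs have the
same remaining inputs in the rounds $1,\dots,t$. So in these rounds, the supplied answers are the true
values of $f$ in the second run as well. By induction on the round, the second run agrees with the
true computation on $p'u$ in the rounds $1,\dots,t$. This proves the first claim. If $u$ starts with
$v$, the states of the two runs after $v$ are $\equiv_t$-equivalent by definition. By
(\ref{eq:shallow}), the second is equivalent to the true state of $p'v$.

(b) Consider a call of the rounds $1,\dots,t$ made while piece $i$ is read. Its input does not
depend on the later pieces, nor, by (a), on the earlier ones. Likewise, such a call made in the tail has a
constant input. We hash one message of $F$ and all its variants in a single piece. This reveals
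all the answers of the first $t$ rounds on $F$, and (\ref{eq:shallow}) applies. \qed
\end{proof}

\begin{lemma}\label{lem:stage}
Let $h$ be an integer with $2^h\ge(6l)^3$, and put $B=S+4h$ and $L=(d+2)(B+2)$. Suppose that we
are given a $t_0$-stable family with $k\ge Lk'$ pieces, where $k'\ge1$. Suppose that its pieces have at least
$2^{3h}$ elements, and that its $\equiv_{t_0}$-class at each cut has at most $\nu$ states.
With $r2^h(lh)^{O(1)}$ queries and probability at least $1-1/(10l)$, we can find either a
collision or a subfamily with these properties:
\begin{itemize}
\item it has $k'$ pieces, each with at least $2^{3h}$ elements;
\item for some $t\le d+1$, it is $t$-stable and its $\equiv_t$-class at each of the cuts $1,\dots,k'$ has at most
$2^{-2h}\nu$ states.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F$ be the given family, and let $C_i$ be its $\equiv_{t_0}$-class at cut $i$. Call a subset of $C_i$
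\emph{large} if it has at least $2^{-2h}|C_i|$ states. For each $t\ge t_0$, at most $2^{2h}$
of the $\equiv_t$-classes in $C_i$ are large.

For $m\in F$ and $1\le i\le k$, let $\theta_i(m)$ be the least $t>t_0$ such that the $\equiv_t$-class of
$m|_i$ is not large, or $d+2$ if there is none. Let $R_t(m)$ be the number of cuts with
$\theta_i(m)=t$. It can be computed with $r$ queries. For some $t$, the mean of $R_t$ on $F$ is
at least
\[
k/(d+2)\ge Bk'+2.
\]
The attacker runs the two phases below for every $t\in(t_0,d+2]$ and keeps a run that
succeeds. We analyse the run for this particular $t$, and we write $R=R_t$.

\medskip\noindent\textit{Phase 1: choosing pairs.}
From left to right, we choose sets $D_i\subseteq M_i$ of one or two elements. We ensure that all the
prefixes in $D_1\times\dots\times D_i$ are $\equiv_{t-1}$-equivalent, and that $|D_i|=2$ if
their class is large. Let $\mu_i$ be the mean of $R$ on
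$D_1\times\dots\times D_i\times M_{i+1}\times\dots\times M_k\times\{w\}$. We also ensure that
$\mu_i\ge\mu_{i-1}-1/k$.

Suppose that $D_1,\dots,D_{i-1}$ have been chosen. By Lemma~\ref{lem:stable}(a), each
$v\in M_i$ determines one $\equiv_{t-1}$-class at cut $i$, which can be found with $r$ queries. A \emph{candidate} is either a
single element whose class is not large, or two distinct elements with the same class.

Let $\mu(v)$ be the mean defining $\mu_{i-1}$, with piece $i$ fixed to $v$. Put $\delta=1/(3k)$, and call $v$
\emph{good} if $\mu(v)\ge\mu_{i-1}-\delta$. The values $\mu(v)$ are at most $k$ and have average
$\mu_{i-1}\ge1$. So at least a fraction $\delta/k=1/(3k^2)$ of $M_i$ is good. There are two cases.
\begin{itemize}
\item The good elements whose class is not large form a fraction at least $1/(6k^2)$ of $M_i$.
Each of them is a candidate.
\item The good elements whose class is large form a fraction at least $1/(6k^2)$ of $M_i$.
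There are then at least $2^{3h}/(6k^2)\ge2^{2h+5}$ of them, in at most $2^{2h}$ classes, and
Lemma~\ref{lem:birthday} applies to them.
\end{itemize}
In both cases, $O(l^2 2^h\log l)$ uniform samples from $M_i$ contain a candidate made of good
elements, except with probability $1/(20l^2)$.

For each sample $v$, we estimate $\mu(v)$ from $O(l^4h)$ random evaluations of $R$. By Hoeffding's
inequality and a union bound, all the estimates are within $\delta$, except with probability $1/(20l^2)$.
We take as $D_i$ the sampled candidate whose smallest estimate is largest. Its elements satisfy
$\mu(v)\ge\mu_{i-1}-3\delta$, so $\mu_i\ge\mu_{i-1}-1/k$.

With probability at least $1-1/(10l)$, this phase thus gives a $(t-1)$-stable family
$G=D_1\times\dots\times D_k\times\{w\}$ with $\mu_k\ge Bk'+1$. If $m\in G$ and $\theta_i(m)=t$,
then the $\equiv_{t-1}$-class at cut $i$ is large, so $|D_i|=2$. In particular $|G|\ge2$. If
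$t=d+2$, all the messages of $G$ have the same digest by Lemma~\ref{lem:stable}(a), and we are done.

\medskip\noindent\textit{Phase 2: merging the pairs.}
Now $t\le d+1$. By Lemma~\ref{lem:stable}(b), we learn the $\equiv_t$-classes of all the prefixes of $G$
with at most $2kr$ queries. For $m\in G$ and $0\le a<b\le k$, let
\[
V_{a,b}(m)=\{v\in D_{a+1}\times\dots\times D_b:\ m|_a\,v\equiv_t m|_b\}.
\]
There are at most $2^S$ classes. So for uniform $m\in G$, the density of $V_{a,b}(m)$ in
$D_{a+1}\times\dots\times D_b$ is below $2^{-S-h}$ with probability at most $2^{-h}$. The messages
for which this happens for some $a,b$ contribute at most $k^32^{-h}\le1$ to $\mu_k$. Hence some
$m\in G$ has $R(m)\ge Bk'$ and all its densities at least $2^{-S-h}$. We find it without a query.

Among the cuts with $\theta_i(m)=t$, keep the $B$-th, the $2B$-th, and so on up to the $k'B$-th.
For consecutive kept cuts $a<b$, starting from $a=0$, take $V_{a,b}(m)$ as a piece. Fix the tail as in $m$.
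Each new piece spans at least $B$ pairs, so it has at least $2^{B-S-h}=2^{3h}$ elements. By
Lemma~\ref{lem:stable}(a), the new family is $t$-stable and has the same classes as $m$. These
classes are not large, because $\theta_i(m)=t$ at the kept cuts.

Since $d+2\le k\le l$, all the runs together make $r2^h(lh)^{O(1)}$ queries. \qed
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $s\ge1$ and $h\le N$ be integers with $2^h\ge(6l)^3$. Let a mode with $r$ calls and $d$ rounds
have a fixed-schedule implementation with memory $S\le2h(s+1)$. If
\[
l\ \ge\ 3\bigl((d+2)(S+4h+2)\bigr)^s,
\]
then there is an attack that, for every $f$, makes $r2^h(lh)^{O(1)}$ queries and finds a collision
with probability at least $1/2$. The constant in the exponent is absolute.
\end{theorem}

\begin{proof}
With $L$ as in Lemma~\ref{lem:stage}, start from $L^s$ pieces, each consisting of all the values of
three blocks. This family is $0$-stable, and its classes have at most $2^S$ states. Apply the lemma
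$s$ times, dividing the number of pieces by $L$ each time. Since $s\le l$, all the applications succeed
with probability at least $0.9$. If no collision has appeared, one piece remains. It has at least
$2^{3h}\ge2^{2h+5}$ elements, which reach at most $2^{S-2hs}\le2^{2h}$ states.
Lemma~\ref{lem:birthday} then gives a collision with probability at least $0.7$. \qed
\end{proof}

\section{Modes that meet the bounds}\label{sec:upper}

In this section, each call has its own random function from $2N$ bits to $N$ bits. The two
constructions rest on known ideas, and we give the proofs to obtain the parameters that we need.
The first is a tree of the kind studied in \cite{AB,Ati}; a similar binomial count occurs in
checkpointing \cite{Gri}. The second uses the one-round function of Haitner \textit{et al.}
\cite{HIOS} and follows their analysis.

\begin{theorem}\label{thm:upper}
Let $s,d\ge1$, $l\ge2$ and $N\ge20$. Suppose that
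\[
l\le\sum_{i=0}^{s}\binom di\qquad\text{or}\qquad l\le\bigl(1+\lfloor s/d\rfloor\bigr)^d .
\]
Then there is a mode with at most $d$ rounds and $r\le30l$ calls that has a fixed-schedule implementation with memory
$sN$. An attacker making $q$ queries finds a collision with probability at most $(q+2r)^2/2^N$.
In the first case, the mode is a binary tree with $l-1$ calls.
\end{theorem}

\begin{proof}
We let the attacker hash the two messages that it outputs, so it makes at most $Q=q+2r$ queries. We may
assume $Q\le2^{N/2}$. Both modes are trees with the blocks at the leaves. A collision of the mode
therefore gives two distinct evaluated inputs of one node with the same output. If the tree described
has more than $l$ leaves, we keep the first $l$ and contract the nodes that have a single child.

\medskip\noindent\textit{First case.}
Take the binary tree in which a path from the root stops as soon as it has $d$ edges or has turned
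right $s$ times. Padding the paths with left turns shows that there are $\sum_{i\le s}\binom di$
leaves. Each inner node is one call. Before reading a leaf, the implementation stores the left
sibling at each right turn of the path to that leaf, so it stores at most $s$ blocks. Two distinct queries have
the same answer with probability at most $Q^2/2^N$.

\medskip\noindent\textit{Second case.}
Take the perfect tree of height $d$ and arity $1+\lfloor s/d\rfloor$. The implementation stores at most
$\lfloor s/d\rfloor$ values per level. It remains to compute a node of arity $a\ge2$ in one round.

Put $\rho=10(a+1)$. For a map $C:\{0,1\}^{aN}\to(\{0,1\}^{2N})^\rho$, call the pairs $(i,C_i(v))$ the
\emph{points} of $v$. We choose $C$ so that any $k$ inputs, with $1\le k\le2^{N/2}$, have more than
$0.9\rho k$ distinct points. For a random map, a given set of $k$ inputs fails only if at least
$\rho k/10$ of its points repeat earlier ones. This has probability at most
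\[
2^{\rho k}\bigl(2^{-3N/2}\bigr)^{\rho k/10}\le2^{-(a+1)Nk}.
\]
There are at most $2^{aNk}$ such sets, and $\sum_{k\ge1}2^{-Nk}<1$, so $C$ exists. The node computes
$\bigoplus_{i=1}^{\rho}f_i(C_i(v))$, where $f_1,\dots,f_\rho$ are the functions of its calls. Since
$\rho\le30(a-1)$ and the numbers $a-1$ sum to $l-1$ over the nodes, we have $r\le30l$.

Call an input \emph{active} once $\rho/2$ of its points have been queried. Any $k\le2^{N/2}$ active
inputs of a node account for more than $0.4\rho k>k$ queries. So there are at most $Q$ active inputs over
all the nodes. Two inputs of a node share fewer than $0.2\rho$ points. Hence, when the later of the two becomes
active, it has an unqueried point that is not a point of the other. Given the queries made so far, their
outputs are equal with probability $2^{-N}$. Evaluated inputs are active, so summing over at most $Q^2$ pairs
gives the bound. \qed
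\end{proof}

For example, in four rounds the binary tree above hashes $5$, $11$, $15$ or $16$ blocks, with
$1$, $2$, $3$ or $4$ blocks of memory respectively. The two extremes are the chain and the perfect tree.

\section{About the resulting trade-off}\label{sec:tradeoff}

We first let the memory and the time vary freely.

\begin{corollary}\label{cor:all}
For each $\varepsilon\in(0,1/2)$, there are constants $c_1,c_2>0$ such that the following holds for
all large $N$, all $s,d\ge1$ and $2\le l\le2^{\varepsilon N/40}$.
\begin{itemize}
\item If an $\varepsilon$-secure mode has $d$ rounds, memory $sN$ and at most $2^{\varepsilon N/4}$
calls, then $l\le\binom{s+d}{d}^{c_1}$.
\item If $l\le\binom{s+d}{d}^{c_2}$, then such a mode exists over random compression functions.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\psi(s,d)=\log\binom{s+d}{d}$, and put $u=\min(s,d)$ and $v=\max(s,d)$. The usual bounds on binomial
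coefficients give $\psi(s,d)=\Theta(u\log(1+v/u))$. Thus $\psi$, which is increasing in both arguments, grows
by at most a constant factor when its arguments do.

Apply Theorem~\ref{thm:general} with $h=\lfloor\varepsilon N/2\rfloor$ and $g=\lfloor h/5\rfloor$. For large
$N$, we have $2^g\ge8l^3$ and $5r2^h\le2^{\varepsilon N}$. So (\ref{eq:length}) fails for a secure mode. Since
$A$ and $\kappa$ are $O(s/\varepsilon)$,
\[
\log l\le\log3+\psi(\kappa,d+1)+\psi(A,2d+2)=O_\varepsilon(\psi(s,d)).
\]

For the converse, we use Theorem~\ref{thm:upper}, whose modes are $\varepsilon$-secure for large $N$. If $s\le d$, then
\[
\sum_{i\le s}\binom di\ge\max\bigl(2^s,(d/s)^s\bigr)\ge(1+d/s)^{s/2}.
\]
If $s>d$, then $(1+\lfloor s/d\rfloor)^d\ge(1+s/d)^{d/2}$. Both bounds are $2^{\Omega(\psi(s,d))}$. \qed
\end{proof}

Under the hypotheses of Corollary~\ref{cor:all}, the least memory that allows a given running time is
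therefore as follows, where $C>1$ is a constant.

\begin{center}
\begin{tabular}{|c|c|}
\hline
~Number of rounds~ & ~Least memory, in blocks~\\
\hline
constant $d$ & $l^{\Theta(1/d)}$\\
$C\log l$ & $\Theta(\log l)$\\
$(\log l)^C$ & $\Theta(\log l/\log\log l)$\\
$l^{1/C}$ & $\Theta(C)$\\
\hline
\end{tabular}
\end{center}

In particular, no mode covered by the corollary can keep the logarithmic running time of the trees of
\cite{AR} with $o(\log l)$ blocks of memory. For constant memory, we can say more.

\begin{corollary}\label{cor:constant}
For each integer $s\ge1$, there are $\varepsilon<1/2$ and $\gamma>0$ such that the following holds for all
large $N$ and $2\le l\le2^{\gamma N}$. Consider an $\varepsilon$-secure mode with $d$ rounds and at most $2^{\gamma N}$ calls.
\begin{itemize}
\item If it has memory $sN$, then $d=\Omega(l^{1/(2s-1)})$.
\item If it has a fixed-schedule implementation with memory $sN$, then $d=\Omega(l^{1/s}/N)$.
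\end{itemize}
The implied constants depend only on $s$. Over random compression functions, a binary tree satisfies all these
hypotheses with $d\le\lceil s\,l^{1/s}\rceil$.
\end{corollary}

\begin{proof}
Put $\eta=1/(20s)$, $h=\lfloor(1/2-\eta)N\rfloor$, $g=\lfloor\eta N\rfloor$ and $\varepsilon=(1-\eta)/2$.
For small $\gamma$ and large $N$, the conditions on $g$ and $h$ in Theorems~\ref{thm:general}
and~\ref{thm:fixed} hold, and both attacks make at most $2^{\varepsilon N}$ queries.

Since $s-1+2\eta<(2s-1)(1/2-3\eta)$, we have $\kappa\le2s-1$ for large $N$. Also $A=O(s^2)$. So
Theorem~\ref{thm:general} gives $l=O_s((d+1)^{2s-1})$. Since $sN\le2h(s+1)$, Theorem~\ref{thm:fixed} gives
$l<3((d+2)(s+3)N)^s$ for a fixed schedule. Finally, $d=\lceil s\,l^{1/s}\rceil$ satisfies
$\binom ds\ge(d/s)^s\ge l$, so Theorem~\ref{thm:upper} provides the tree. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

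For modes with exponential collision resistance in the query model, and in the range of
Corollary~\ref{cor:all}, the longest message that can be hashed in $d$ rounds with $s$ blocks of one-pass
memory has $\binom{s+d}{d}^{\Theta(1)}$ blocks. For constant memory, a fixed schedule and security close to the birthday bound,
trees are within a factor $O(N)$ of the best running time. The choice that \cite{AB} found necessary
among tree modes thus cannot be avoided by leaving trees.

Some questions remain open. Without a fixed schedule, we only locate the exponent of the running time between
$1/(2s-1)$ and $1/s$. We do not know whether the factor $N$ in Corollary~\ref{cor:constant} is needed. Finally,
our model fixes the round of each call and requires the sequential implementation to perform every call in one
pass. It does not cover several passes, rounds that depend on the message, or parallel algorithms that gain time
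through speculative calls which the sequential implementation omits.

\end{document}
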